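# How Often Can Locally Smoothed Labels Be Wrong? Sharp Limits on Error and Churn

Claude

*Autonomous unpublished manuscript*

## Abstract

Locally adaptive label smoothing averages the labels of the $k$ nearest neighbors. For $k=\beta n$, Bahri and Jiang showed that this average estimates a $\beta$-smoothed label function with uniform error $O(\sqrt{D\log n/k})$, without smoothness assumptions. We determine how far this guarantee can be improved when any estimator may be used and a fraction $w$ of test points may be excluded. Consider binary labels, fix the dimension $D$ and the confidence level, and let $s=\lceil D/2\rceil$. As $\beta,w\to0$ with $k\gg\log(1/\beta)$, the minimax error over all feature densities and label functions is

$$(1+o(1))\sqrt{\frac{2\log M}{k}},\qquad M=\min\Big\{\frac1w,\ \frac{1}{w^{1-1/s}\beta^{1/s}},\ \frac1{\beta^{s}}\Big\}.$$

The $k$-NN label attains it. The middle term gives a separate regime exactly when $D\ge3$. The same $M$ determines the margin above which reliable classifiers trained on independent samples can keep their churn below $w$. For $\beta\le1/256$, we also show that the minimax uniform error has order $\min\{1,\sqrt{D\log(1/\beta)/k}\}$, with universal constants.

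## 1 Introduction

Bahri & Jiang (2021) reduce the prediction churn of neural networks by training on labels mixed with the $k$-NN label $\eta_k$. A distinctive part of their analysis concerns $k=\beta n$. There $\eta_k(x)$ estimates $\widetilde\eta_\beta(x)$, the mean label in the ball of probability $\beta$ around $x$. Their Theorem 2 states that for large $n$, with probability at least $1-\delta$,

$$\sup_x|\eta_k(x)-\widetilde\eta_\beta(x)|\le3\sqrt{\frac{2\log(4D/\delta)+2D\log n}{k}}.\tag{1}$$

The features need only have a compactly supported density, and the label function is arbitrary.

Churn, however, is a *fraction* of test points. A user who tolerates disagreement on a fraction $w$ needs accurate labels only outside a set of about that mass. Two arguments are available for this. One is a uniform bound such as (1), which gains nothing from $w$. The other combines a pointwise bound with Markov's inequality. It replaces $D\log n$ by $\log(1/w)$ and gains nothing from the geometry.

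We show that both lose something in dimension three and above, and we find the optimal trade-off. Our contributions are as follows.

- We prove a lower bound for all estimators of $\widetilde\eta_\beta$, and show that the $k$-NN label matches it, including the leading constant. This holds for fixed $D$, small $\beta$ and large enough $k$, as specified in Assumption 1. At $w=0$, the best possible right-hand side in (1) is asymptotically $\sqrt{(2\lceil D/2\rceil\log(1/\beta)+2\log(1/\delta))/k}$.
- In the same regime, we give matching bounds for the churn between two independently trained classifiers on points of a given margin. The lower bound covers every procedure that labels each such point correctly with probability at least $3/4$.
- For $\beta\le1/256$ and all $D$, we show that $\log n$ in (1) can be replaced by $\log(1/\beta)$. No estimator improves the resulting rate by more than a universal constant.

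## 2 Related Works

**$k$-NN Theory.** Finite-sample uniform bounds appear in Jiang (2019), Xue & Kpotufe (2017), Portier (2021) and Singh & Khim (2021). They concern the unsmoothed regression function, and their stochastic terms have order $\sqrt{D\log n/k}$. Chaudhuri & Dasgupta (2014) use Markov's inequality to control the mass of test points at which the neighbors' vote is atypical. This corresponds to the term $1/w$ in $M$. We know of no earlier minimax lower bound for $\widetilde\eta_\beta$, or earlier bound on the exceptional mass that shows the middle regime.

**Prediction Churn.** Fard et al. (2016) study churn between successive models. Sun et al. (2016) analyze the expected disagreement of nearest neighbor classifiers trained on independent samples, under smoothness and margin conditions. We also use independent samples, but our bounds hold with high probability and assume no smoothness. The experiments of Bahri & Jiang (2021) retrain a network on a fixed sample, and we make no claim about that kind of churn.

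**Geometry of Balls.** The term $\beta^{-s}$ comes from the shallow packing lemma (Ezra, 2014; Dutta et al., 2016), which builds on Clarkson & Shor (1989). We obtain the middle term by combining it with the separator theorem of Miller et al. (1997), iterated as in Lipton & Tarjan (1980), and with the cone argument of Stone (1977). Our lower bound starts from point sets with very many empty spheres. Such sets are classical in the study of Voronoi diagrams (Klee, 1980; Seidel, 1991).

## 3 Algorithm and Setting

Let $\mathcal P$ be the set of distributions $P$ on $\mathbb R^D\times\{0,1\}$ whose feature marginal $\mu$ has a compactly supported density. The sample $(x_1,y_1),\dots,(x_n,y_n)$ is i.i.d. from $P$. Balls are closed and Euclidean. Throughout, $\beta=k/n$ and $s=\lceil D/2\rceil$.

**Definition 1 ($k$-NN label).** $\eta_k(x)$ is the mean label of the $k$ sample points nearest to $x$, with ties broken by index.

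**Definition 2 ($\beta$-smoothed label function).** Let $B_x$ be the smallest ball centered at $x$ with $\mu(B_x)=\beta$. Then $\widetilde\eta_\beta(x):=P(B_x\times\{1\})/\beta$.

Bahri and Jiang keep all tied neighbors and take $k=\lfloor\beta n\rfloor$. Almost surely, these conventions change the error by at most $(D+1)/k$, which does not affect our results.

Estimators and classifiers below are arbitrary measurable procedures, and may be randomized.

**Definition 3 (Minimax error).** $t_{\rm est}(w,\delta)$ is the infimum of all $t>0$ for which some estimator $f$ satisfies

$$\mathbb P\big(\mu\{x:|f(x)-\widetilde\eta_\beta(x)|>t\}>w\big)\le\delta\quad\text{for all }P\in\mathcal P.$$

A constant classifier has no churn, so a lower bound on churn needs an accuracy requirement. We use a weak one.

**Definition 4 (Minimax churn margin).** Let $G_t:=\{x:|\widetilde\eta_\beta(x)-1/2|\ge t\}$. A classifier $g$ is *$t$-reliable* if, for every $P\in\mathcal P$ and every $x\in G_t$, it outputs $1[\widetilde\eta_\beta(x)>1/2]$ at $x$ with probability at least $3/4$. Let $g'$ be an independent run of $g$ on an independent sample. Then $t_{\rm churn}(w,\delta)$ is the infimum of all $t>0$ for which some $t$-reliable classifier satisfies

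$$\mathbb P\big(\mu\{x\in G_t:g(x)\ne g'(x)\}>w\big)\le\delta\quad\text{for all }P\in\mathcal P.$$

## 4 Theoretical Analysis

We first give sharp constants in fixed dimension, and then the rate when the dimension varies. Proofs are in the Appendix.

### 4.1 Fixed dimension

For $0\le w<1$ and $0<\delta\le1/8$, define

$$M(w):=\min\big\{w^{-1},\ w^{-(1-1/s)}\beta^{-1/s},\ \beta^{-s}\big\},\qquad H:=\log\frac{M(w)}{\delta},$$

with $M(0):=\beta^{-s}$. The three terms attain the minimum for $w\ge\beta$, for $\beta^{s+1}\le w\le\beta$, and for $w\le\beta^{s+1}$, respectively.

The parameter $\varepsilon>0$ below is the relative precision of our results.

**Assumption 1.** The parameters satisfy:

- *Small probabilities:* $\beta\le\varepsilon^2$ and $H\ge\varepsilon^{-2}$.
- *Enough neighbors:* $k\ge H/\varepsilon^3$.
- *Confidence level:* either $w\le\varepsilon\beta/5$ or $\log(1/\delta)\le\varepsilon H$.

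The last condition is used only for the lower bounds. The assumption allows a fixed small $\beta$ with $n\to\infty$, which is the setting of (1).

**Theorem 1.** *For each $D$ there are $C,\varepsilon_0>0$ such that, if Assumption 1 holds with $\varepsilon\le\varepsilon_0$, then*

$$(1-C\varepsilon)\sqrt{\frac{2H}{k}}\le t_{\rm est}(w,\delta)\le(1+C\varepsilon)\sqrt{\frac{2H}{k}}.$$

*The $k$-NN label attains the upper bound. If $M(w)=\beta^{-s}$, then with probability at least $1-\delta$ it does so at every $x\in\mathbb R^D$.*

**Theorem 2.** *Under the conditions of Theorem 1,*

$$(1-C\varepsilon)\sqrt{\frac{H}{k}}\le t_{\rm churn}(w,\delta)\le(1+C\varepsilon)\sqrt{\frac{H}{k}}.$$

*The classifier $1[\eta_k>1/2]$ attains the upper bound.*

Fix $D$ and $\delta$, and let $\beta,w\to0$ with $k/\log(1/\beta)\to\infty$. Then Assumption 1 holds with some $\varepsilon\to0$, which gives the formula in the abstract. In particular, for $w=\beta^b$ with fixed $b>0$,

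$$t_{\rm est}\sim\sqrt2\,t_{\rm churn}\sim\sqrt{\frac{2\psi(b)\log(1/\beta)}{k}},\qquad
\psi(b)=\begin{cases}b,&b\le1,\\ 1+(1-1/s)(b-1),&1\le b\le s+1,\\ s,&b\ge s+1.\end{cases}$$

In dimensions one and two, controlling every test point therefore costs asymptotically no more than controlling all but a fraction $\beta$. In higher dimensions the cost keeps growing until $w=\beta^{s+1}$, but more slowly than Markov's inequality suggests.

At a fixed error level, this changes the exceptional mass polynomially. For example, take $D\in\{3,4\}$ and error level $\sqrt{3\log(1/\beta)/k}$. Markov's inequality bounds the exceptional mass by $\beta^{3/2+o(1)}$. The true worst case for the $k$-NN label is $\beta^{2+o(1)}$, and no estimator does better.

The middle regime has a geometric explanation. The balls of $1/w$ typical test points cover each location only $O(\beta/w)$ times. After discarding at most half of them, any subfamily splits into disjoint clusters of $O(\beta/w)$ balls. A cluster of that many substantially different balls must occupy mass at least of order $\beta(\beta/w)^{1/s}$. This limits the number of clusters, and our lower bound builds about that many.

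### 4.2 Growing dimension

**Theorem 3.** *There are universal constants $c,C>0$ such that for all $D,k,n$ with $\beta\le1/256$,*

$$c\min\Big\{1,\sqrt{\frac{D\log(1/\beta)}{k}}\Big\}\le t_{\rm est}(0,1/8)\le C\min\Big\{1,\sqrt{\frac{D\log(1/\beta)}{k}}\Big\}.$$

*The $k$-NN label attains the upper bound uniformly over $\mathbb R^D$.*

Thus, for fixed $\beta\le 1/256$, the factor $\sqrt{\log n}$ in (1) can be removed and the factor $\sqrt D$ cannot.

## 5 Conclusion

In fixed dimension and for small $\beta$, the $k$-NN label is an asymptotically minimax estimator of the $\beta$-smoothed label function, across all three regimes of the exceptional mass. The corresponding classifier is optimal for churn in the sense of Definition 4.

These are worst-case statements. The hard distributions depend on the parameters and have highly concentrated densities, as the hypotheses of (1) permit. Any improvement in the leading term must therefore assume more about the data.

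## A Proofs

Unless called universal, the constants $c,C$ and those in $O(\cdot)$ depend only on $D$, and may change between occurrences. We take $\varepsilon_0$ small in terms of them. Assumption 1 implies

$$\sqrt H\le\varepsilon H,\qquad e^{\varepsilon H}\ge1/\varepsilon,\qquad\sqrt{H/k}\le\varepsilon^{3/2}.\tag{2}$$

For $B\subseteq\mathbb R^D$ write $B^y:=B\times\{y\}$. For $A\subseteq\mathbb R^D\times\{0,1\}$, let $Z(A)$ be the number of sample points in $A$ minus $nP(A)$. The *ply* of a family of balls is the largest number of its members that share a point.

We use three known results.

**Lemma 1 (Ezra, 2014, Corollary 4.2; Dutta et al., 2016).** *Take $N$ points in $\mathbb R^D$ and integers $d,\ell$ with $1\le d\le N/2^{D+2}$ and $d/2\le\ell\le N$. Consider a family of subsets cut out by balls, each of size at most $\ell$, whose pairwise symmetric differences have size more than $d$. It has at most $CN^s\ell^{D+1-s}/d^{D+1}$ members.*

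**Lemma 2 (Miller et al., 1997).** *There is $\alpha=\alpha(D)<1$ with the following property. From any $N$ balls in $\mathbb R^D$ of ply at most $K$, one can delete at most $CK^{1/D}N^{1-1/D}$ so that each component of the remaining intersection graph has at most $\alpha N$ balls.*

**Lemma 3 (Li et al., 2001).** *Let $\mathcal A$ be a suitably measurable class of VC dimension at most $V$. Let $0<\kappa,\gamma\le1/2$ and $L:=V\log(1/\kappa)+\log(1/\gamma)$. There is a universal $C$ such that, if $n\kappa\ge CL$, then with probability at least $1-\gamma$ every $A\in\mathcal A$ with $P(A)\le\kappa$ has $|Z(A)|\le C\sqrt{n\kappa L}$.*

Lemma 3 is their relative deviation bound, restricted to sets of small probability. We apply it to the sets $B^y$ and $(B\setminus B')^y$, where $B,B'$ are balls. These classes have VC dimension at most a universal multiple of $D$.

### A.1 Packing balls of bounded ply

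Call a family of balls of mass $\beta$ *$\rho$-separated* if $\mu(B\triangle B')>\rho\beta$ for all distinct members $B,B'$.

**Lemma 4.** *Let $\mathcal F$ be a finite $\rho$-separated family, where $0<\rho\le1$, and let $U$ be its union.*

*(i) We have $|\mathcal F|\le C\rho^{-(D+1)}(\mu(U)/\beta)^s$.*

*(ii) If $\mathcal F$ has ply at most $K$, then $|\mathcal F|\le C\rho^{-(D+1)}K^{1-1/s}/\beta$.*

*Proof.* (i) Put $a=\beta/\mu(U)\le1$, and draw $N$ points from $\mu$ conditioned on $U$. By the law of large numbers, for large $N$ the traces of the balls satisfy Lemma 1 with $\ell=\min\{N,\lceil2aN\rceil\}$ and $d=\lfloor2^{-D-2}\rho aN\rfloor$. The resulting bound is $C\rho^{-(D+1)}a^{-s}$.

(ii) Apply Lemma 2 repeatedly to every component with more than $AK$ balls, where $A$ is a constant. When a component of size $N$ is split, charge $C(K/N)^{1/D}$ to each of its balls. These charges pay for the deletions.

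The successive components containing a given ball shrink by a factor $\alpha$ or less. Its total charge is therefore at most $CA^{-1/D}/(1-\alpha^{1/D})$. Choose $A$ so that this is at most $1/2$. Then at least half of the balls survive.

The final components $\mathcal F_j$ have pairwise disjoint unions $U_j$. By (i),

$$|\mathcal F_j|=|\mathcal F_j|^{1-1/s}|\mathcal F_j|^{1/s}\le(AK)^{1-1/s}\cdot C\rho^{-(D+1)}\frac{\mu(U_j)}\beta.$$

Summing over $j$ and using $\sum_j\mu(U_j)\le1$ proves the claim. ∎

The next lemma is Stone's cone argument.

**Lemma 5.** *If each ball of a finite family contains at most $K$ of the family's centers, then the ply is at most $CK$.*

*Proof.* Fix $z$, and cover $\mathbb R^D$ by $C$ cones with apex $z$ and angular diameter at most $\pi/3$. Within one cone, consider the centers whose balls contain $z$, and let $x$ be the farthest from $z$. Each such center $x'$ satisfies $|x-x'|\le|x-z|$, so it lies in the ball of $x$. Hence there are at most $K$ of them. ∎

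### A.2 Upper bounds

Let $N_y(x)$ be the number of sample points in $B_x^y$.

**Lemma 6.** *The number of labels $y$ among the $k$ nearest neighbors of $x$ lies between $N_y(x)$ and $k-N_{1-y}(x)$. Consequently,*

$$k|\eta_k(x)-\widetilde\eta_\beta(x)|\le\max_y|Z(B_x^y)|.$$

*Proof.* Call this number $S$. If all $k$ neighbors lie in $B_x$, then $S\le N_y$ and $k-S\le N_{1-y}$. Otherwise every sample point in $B_x$ is a neighbor, and both inequalities reverse. For the last claim, note that $N_1$ and $k-N_0$ both have mean $k\widetilde\eta_\beta(x)$. ∎

For a large constant $C_0$, call $x$ *exceptional* if, for some $y$,

$$|Z(B_x^y)|>\sqrt{2nP(B_x^y)H}+C_0\varepsilon\sqrt{kH}.$$

Let $W$ be the $\mu$-mass of the exceptional points.

**Lemma 7.** *Under Assumption 1, each fixed $x$ is exceptional with probability at most $1/4$, and $\mathbb P(W>w/2)\le\delta/2$. If $M(w)=\beta^{-s}$, then with probability at least $1-\delta/2$ no point is exceptional.*

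*Proof.* Put $\Lambda=(1+(2D+3)\varepsilon)H$. By (2),

$$e^{-\Lambda}\le\varepsilon^{2D+3}\delta/M(w).\tag{3}$$

Call a ball $B$ *deviant* if $|Z(B^y)|>\sqrt{2nP(B^y)\Lambda}+\Lambda$ for some $y$. By Bernstein's inequality, a fixed ball is deviant with probability at most $4e^{-\Lambda}$.

We have $nP(B_x^y)\le k$ and $\Lambda=O(\varepsilon\sqrt{kH})$. So for large $C_0$, if $x$ is exceptional then $B_x$ is deviant. This proves the first claim.

*Case 1: $w>\beta$.* Here $M(w)=1/w$. Markov's inequality and (3) give $\mathbb P(W>w/2)\le8e^{-\Lambda}/w\le\delta/2$.

In the remaining cases $w\le\beta$, so $M(w)\ge1/\beta$. Apply Lemma 3 with $\kappa=\varepsilon^2\beta\ge\beta^2$ and $\gamma=\delta/4$. This is allowed because $L=O(H)$ and $n\kappa\ge H/\varepsilon$. We obtain an event $E$ of probability at least $1-\delta/4$ on which

$$|Z(B^y)-Z(B'^y)|\le C\varepsilon\sqrt{kH}\quad\text{whenever }\mu(B\triangle B')\le\varepsilon^2\beta.$$

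For such a pair of balls, the thresholds defining deviance differ by at most $\varepsilon\sqrt{2k\Lambda}$. Enlarging $C_0$, we conclude:

$$\text{on }E,\text{ if }x\text{ is exceptional and }\mu(B_x\triangle B)\le\varepsilon^2\beta,\text{ then }B\text{ is deviant.}\tag{4}$$

*Case 2: $M(w)=\beta^{-s}$.* By Lemma 4(i), a maximal $\varepsilon^2$-separated subfamily of $\{B_x:x\in\mathbb R^D\}$ has at most $C\varepsilon^{-2D-2}M(w)$ members. By (3), it contains a deviant ball with probability at most $\delta/4$. If it contains none and $E$ holds, then (4) shows that no point is exceptional.

*Case 3: $0<w\le\beta$ and $M(w)=(\beta/w)^{1-1/s}/\beta$.* Draw $m=\lceil2/w\rceil$ test points from $\mu$, independently of each other and of the sample. Call a test point $x$ *light* if $B_x$ contains at most $4m\beta$ other test points. By Lemma 5, the balls of the light points have ply $O(\beta/w)$.

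Choose greedily a maximal $\varepsilon^2$-separated subfamily $\mathcal N$ of these balls. It is independent of the sample, and Lemma 4(ii) gives $|\mathcal N|\le C\varepsilon^{-2D-2}M(w)$. By (3),

$$\mathbb P(\mathcal N\text{ contains a deviant ball})\le\delta/16.\tag{5}$$

Now fix a sample for which $E$ holds and $W>w/2$. Choose a set $A$ of exceptional points with $\mu(A)=w/2$. Some test point falls in $A$ with probability at least $1-1/e$.

Condition on the index and the position $x$ of the first such test point. Every other test point falls in $B_x$ with probability at most $\beta/(1-w/2)\le2\beta$. By Markov's inequality, $x$ is light with probability at least $1/2$. When it is, maximality and (4) give a deviant ball in $\mathcal N$.

The left side of (5) is therefore at least $\frac14\mathbb P(E\cap\{W>w/2\})$. It follows that $\mathbb P(W>w/2)\le\delta/4+\delta/4$. ∎

*Proof of the upper bound in Theorem 1.* By Lemma 6, a point that is not exceptional has error at most $(\sqrt2+C_0\varepsilon)\sqrt{H/k}$. Now apply Lemma 7. ∎

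*Proof of the upper bound in Theorem 2.* Put $\tau=\sqrt{H/k}\le\varepsilon$ and $t=(1+C\varepsilon)\tau$. Suppose $x\in G_t$ is not exceptional. Let $y$ be its correct label, so that $nP(B_x^y)=k(1/2+u)$ with $u\ge t$. Since $\sqrt{1+2u}\le1+u$, for large $C$ we have

$$\frac{N_y(x)}k\ge\frac12+u-(1+u+C_0\varepsilon)\tau>\frac12,\qquad
\frac{N_{1-y}(x)}k\le\frac12-u+(1+C_0\varepsilon)\tau<\frac12.$$

By Lemma 6, the majority vote at $x$ is $y$. The first claim of Lemma 7 then gives $t$-reliability. Two runs can disagree at a point of $G_t$ only if it is exceptional for one of them. By Lemma 7, such points have mass at most $w$ with probability at least $1-\delta$. ∎

### A.3 The construction

**Lemma 8.** *For each $v\ge1$ there are distinct points $a_{l,j}$, $b_{l,j}$ and $c_J$ in $\mathbb R^D$, indexed by $l\in[s]$, $j\in[v]$ and $J\in[v]^s$, with the following property. The $s$ points $a_{l,J_l}$ are strictly closer to $c_J$ than the $s$ points $b_{l,J_l}$. These in turn are strictly closer to $c_J$ than all other $a$- and $b$-points.*

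*Proof.* It suffices to work in $\mathbb R^{2s-1}\subseteq\mathbb R^D$. Let $e_1,\dots,e_s$ be the standard basis of $\mathbb C^s$, and put $\phi_j=j/(2v)$. On the unit sphere of $\mathbb C^s$, consider the caps

$$K_J=\Big\{z:\sum_l\operatorname{Re}\big(z_le^{-i\phi_{J_l}}\big)\ge1\Big\}.$$

A point $e^{i\phi}e_l$ lies in $K_J$ exactly when $\phi\equiv\phi_{J_l}\pmod{2\pi}$, and it then lies on the boundary. In particular, no cap contains $-e_1$.

Stereographic projection from $-e_1$ therefore maps $K_J$ to a closed ball in $\mathbb R^{2s-1}$, of radius zero if $s=1$. Let $c_J$ be its center. Let $a_{l,j}$ and $b_{l,j}$ be the images of $e^{i\phi_j}e_l$ and $e^{i(\phi_j+\zeta)}e_l$, for small $\zeta>0$.

The points $a_{l,J_l}$ lie on the boundary of this ball, and all other $a$- and $b$-points lie outside it. Since $b_{l,j}\to a_{l,j}$ as $\zeta\to0$, the required order holds for small $\zeta$. The inequalities are strict, so a small perturbation makes all points distinct. ∎

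A *block* is this configuration with each point replaced by a small ball, called a *cell*, that carries a uniform density. The cells are disjoint and small enough to preserve the order in Lemma 8. The $a$-cells have label $0$, and all other cells have label $1$. Each $b$-cell has mass $\beta/s$. All mass outside the block is placed far from it.

Let $\theta_{l,j}$ be the mass of the cell $a_{l,j}$. Suppose that any $s$ of the $a$-cells, together with all the $c$-cells, have mass at most $\beta$. Then

$$\widetilde\eta_\beta(x)=1-\frac1\beta\sum_{l=1}^s\theta_{l,J_l}\qquad\text{for all }x\text{ in the cell }c_J.\tag{6}$$

To see this, grow a ball around $x$. When it has just covered the cells $a_{l,J_l}$, its mass is at most $\beta$. It then covers the cells $b_{l,J_l}$, of total mass $\beta$, before meeting any other cell of label $0$.

### A.4 Lower bounds in fixed dimension

Let $p\in\{1/2,\ 1-2\varepsilon\}$. For a constant $C_2$ chosen below, put

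$$t:=\sqrt{2p(1-C_2\varepsilon)H/k}.$$

By (2), $t\le\varepsilon$. Say that a real-valued estimate $f$ is *fooled* at $x$ if one of the following holds:

- $f(x)\ge1-p$ and $\widetilde\eta_\beta(x)=1-p-t$;
- $f(x)<1-p$ and $\widetilde\eta_\beta(x)=1-p+t$.

**Lemma 9.** *Under Assumption 1, for every estimator $f$ there is $P\in\mathcal P$ under which, with probability greater than $2\delta$, $f$ is fooled on a set of mass greater than $2w$.*

*Proof.* **Step 1: the prior.** Let $v$ be an integer with $1\le v\le\varepsilon^2/\beta$, to be chosen in Step 4. Take $Q=\lfloor\varepsilon/(2v\beta)\rfloor$ blocks far from each other, so that

$$Q\ge\frac{\varepsilon}{4v\beta}\ge\frac1{4\varepsilon}.\tag{7}$$

Give each $c$-cell mass $\varepsilon\beta/v^s$, and set

$$\theta_0=\frac{p\beta}s,\qquad\Delta=\frac{t\beta}s,\qquad R=\frac{\beta}{s\varepsilon},\qquad\pi_0=\frac1{16s}.$$

Draw the masses $\theta_a$ of the $a$-cells independently. Each of the two values $\theta_0\pm\Delta$ has probability $\pi_0$, and otherwise $\theta_a=\theta_0$. Pair each $a$-cell with its own distant *reservoir* cell, of mass $R-\theta_a$.

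A block and its reservoirs have total mass $v\beta/\varepsilon+v\beta+\varepsilon\beta\le2v\beta/\varepsilon$. Put the remaining mass, which does not depend on $\theta$, in one more distant cell. This defines $P_\theta\in\mathcal P$. Formula (6) applies because $p+t+\varepsilon\le1$.

Let $n_a$ and $n'_a$ be the numbers of sample points in cell $a$ and in its reservoir. The likelihood is proportional to $\prod_a\theta_a^{n_a}(R-\theta_a)^{n'_a}$. Hence the $\theta_a$ are independent under the posterior.

**Step 2: most cells remain ambiguous.** Put

$$h:=\frac{n\Delta^2}{2\theta_0}=\frac{(1-C_2\varepsilon)H}s,\qquad u:=\frac\Delta{\theta_0}\le2\varepsilon,\qquad u':=\frac\Delta{R-\theta_0}\le2\varepsilon u.$$

The log-likelihood ratios of $\theta_a=\theta_0\pm\Delta$ against $\theta_a=\theta_0$ are

$$\ell_\pm=n_a\log(1\pm u)+n'_a\log(1\mp u').$$

Given $\theta_a=\theta_0$, each is a sum of $n$ i.i.d. terms. In the Taylor expansion of the mean, the first-order terms cancel. Thus

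$$\mathbb E\ell_\pm=-\tfrac12n\Delta(u+u')(1+O(\varepsilon))=-h(1+O(\varepsilon)),$$

$$\operatorname{Var}\ell_\pm\le n\Delta(u+u')(1+O(\varepsilon))\le3H.$$

Call $a$ *ambiguous* if $|\ell_\pm+h|\le C_1\varepsilon H$ for both signs. By Chebyshev's inequality and (2), we can choose $C_1$, independently of $C_2$, so that this fails with conditional probability at most $1/(8s)$. Unconditionally, it fails with probability at most $1/(8s)+2\pi_0=1/(4s)$.

Call a cell $c_J$ *open* if all $s$ cells $a_{l,J_l}$ in its block are ambiguous. This has probability at least $3/4$. By Markov's inequality, with probability at least $1/2$, at least half of all $c$-cells are open. Fix such a sample, and fix the internal randomness of $f$.

An ambiguous cell has $\ell_\pm\le0$ when $\varepsilon$ is small. So each of the values $\theta_0\pm\Delta$ has posterior probability at least

$$r:=\pi_0e^{-h-C_1\varepsilon H}.$$

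Choose $C_2=sC_1+2s+3$. Then

$$r^s=\pi_0^s\,\frac{\delta}{M(w)}\,e^{(2s+3)\varepsilon H}.\tag{8}$$

**Step 3: fooling one block.** Give a $c$-cell the sign $+$ if $f\ge1-p$ on at least half of its mass, and the sign $-$ otherwise. Suppose $c_J$ has sign $\sigma$ and all $s$ masses $\theta_{l,J_l}$ equal $\theta_0+\sigma\Delta$. By (6), $f$ is then fooled on mass at least $\varepsilon\beta/(2v^s)$. Call a block *hit* if this happens for one of its $c$-cells.

Consider a block in which a fraction $\rho$ of the $c$-cells are open. Choose a sign $\sigma$ shared by at least half of its open cells. Under the posterior, we can mark the $a$-cells independently, each with probability exactly $r$, so that every marked ambiguous cell has mass $\theta_0+\sigma\Delta$. For an ambiguous cell we thin the event that it has this mass, and for any other cell we toss an independent coin.

With probability

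$$(1-(1-r)^v)^s\ge2^{-s}\min\{1,vr\}^s,$$

there is a marked cell $a_{l,j}$ for every $l$. In that case, choose one uniformly for each $l$. By symmetry of the marks, the resulting index $J$ is uniform on $[v]^s$. So with conditional probability at least $\rho/2$, the cell $c_J$ is open and has sign $\sigma$, and then the block is hit.

Let $T$ be the number of blocks hit. Under the posterior, $T$ is a sum of independent Bernoulli variables. The average of $\rho$ over the blocks is at least $1/2$, so the mean $\lambda$ of $T$ satisfies

$$\lambda\ge2^{-s-2}\min\{Q,\ Qv^sr^s\}.\tag{9}$$

**Step 4: choosing $v$.** Suppose first that $w\le\varepsilon\beta/5$. Take

$$v=\Big\lfloor\min\Big\{\Big(\frac{\varepsilon\beta}{5w}\Big)^{1/s},\ \frac{\varepsilon^2}\beta\Big\}\Big\rfloor\ge1,$$

where the first entry is infinite if $w=0$. One hit then gives fooled mass greater than $2w$. By (7),

$$Qv^s\ge\frac{\varepsilon v^{s-1}}{4\beta}\ge c\,\varepsilon^{2s+1}M(w).$$

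Together with (2) and (7)–(9), this gives $\lambda\ge c\delta/\varepsilon\ge16\delta$. Since $\delta\le1/8$, the posterior probability of a hit is at least $1-e^{-16\delta}>4\delta$.

Suppose instead that $w>\varepsilon\beta/5$, and take $v=1$. Assumption 1 now gives $\delta\ge e^{-\varepsilon H}$. Since $M(w)\le1/w$, (2) and (8) give $r^s\ge cw/\varepsilon^4$. By (7) and (9),

$$\lambda\ge\frac{cw}{\beta\varepsilon^3}\ge\max\Big\{16,\ \frac{8w}{\varepsilon\beta}\Big\}.$$

By Chebyshev's inequality, $T>\lambda/2$ with posterior probability at least $3/4>4\delta$. The fooled mass is then at least $T\varepsilon\beta/2>2w$.

In both cases, the samples fixed in Step 2 have probability at least $1/2$. The fooled mass therefore exceeds $2w$ with probability greater than $2\delta$ when $\theta$ is drawn from the prior. The same must hold for some fixed $\theta$. ∎

*Proof of the lower bound in Theorem 1.* Take $p=1-2\varepsilon$ in Lemma 9. Wherever $f$ is fooled, its error is at least $t\ge(1-C\varepsilon)\sqrt{2H/k}$. ∎

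*Proof of the lower bound in Theorem 2.* Take $p=1/2$, so that $t\ge(1-C\varepsilon)\sqrt{H/k}$, and let $g$ be $t$-reliable. A point where $g$ is fooled lies in $G_t$ and is misclassified. By Lemma 9, for some $P$, the set $A\subseteq G_t$ misclassified by $g$ has mass greater than $2w$ with probability greater than $2\delta$.

Given $g$, reliability implies that the expected mass of the part of $A$ misclassified by $g'$ is at most $\mu(A)/4$. So with conditional probability at least $1/2$, $g'$ is correct on at least half of $A$. The churn on $G_t$ thus exceeds $w$ with probability greater than $\delta$.

The requirements of Definition 4 only become stronger as $t$ decreases. Hence $t_{\rm churn}(w,\delta)\ge t$. ∎

### A.5 Growing dimension

*Proof of Theorem 3.* All constants in this proof are universal. For the upper bound, combine Lemma 6 with Lemma 3, taking $\kappa=\beta$ and $\gamma=1/8$. If the sample size condition of Lemma 3 fails, use the trivial error bound $1$.

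For the lower bound, take a single block with $v=\lfloor1/(4\beta)\rfloor\ge64$. Give its $c$-cells equal masses with total $\beta/4$. For $0<t\le1/4$ and $I\in[v]^s$, let $P_I$ have

$$\theta_{l,j}=\frac\beta s\Big(\frac14+t\cdot1[j=I_l]\Big).$$

The mass of the block is at most $2v\beta\le1/2$ and does not depend on $I$. Put the rest in a distant cell. By (6), under $P_I$ the target on the cell $c_J$ equals

$$\frac34-\frac ts\,|\{l:J_l=I_l\}|.$$

A Hamming ball of radius $s/2$ in $[v]^s$ has at most $2^sv^{s/2}$ elements. A greedy choice therefore gives $N\ge(v/4)^{s/2}\ge4$ indices at pairwise distance at least $s/2$, and $\log N\ge cD\log(1/\beta)$.

For two such indices $I,I'$, the targets differ by at least $t/2$ on the cell $c_I$. An estimate with error below $t/4$ almost everywhere thus identifies the index. On the other hand,

$$\mathrm{KL}(P_I^n\,\|\,P_{I'}^n)\le n\,\chi^2(P_I\,\|\,P_{I'})\le n\cdot2s\cdot\frac{(t\beta/s)^2}{\beta/(4s)}=8kt^2.$$

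Take $t=\min\{1/4,\sqrt{\log N/(32k)}\}$. By Fano's inequality, every identification rule fails, for some index, with probability at least

$$1-\frac{8kt^2+\log2}{\log N}\ge\frac14.$$

Hence $t_{\rm est}(0,1/8)\ge t/4$. ∎
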